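# Averaged Convolution Mode Regression: When Is the Mode Estimable at the Parametric Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile-based mode estimators escape the curse of dimensionality, but they converge slowly and their limit laws depend on a bandwidth. We determine when both drawbacks disappear once some covariates are treated as controls and averaged out. The target is the mode of the covariate-adjusted distribution, as a function of the regressors of interest. It equals the conditional mode given those regressors when they are independent of the controls. Suppose that the conditional density of the response has $s$ derivatives and that the density of the quantile index has $a$ derivatives, with $s+a>2$. We find the exact minimax rate for every such pair. It is $n^{-1/2}$ if and only if $s\ge1$, $a\ge1$ and $s+a\ge5/2$. In the interior of this region, an estimator built from convex smoothed quantile regressions is asymptotically Gaussian, uniformly in the regressors and the bandwidth, and a multiplier bootstrap is valid. We assume neither symmetry nor a parametric form for the mode.

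***Keywords:*** *Mode Regression; Smoothed Quantile Regression; Counterfactual Distribution; Minimax Rate; Uniformity in the Bandwidth.*

## 1 Introduction

The mode describes the typical outcome in skewed data, but it is expensive to estimate. Locating it requires a derivative of a density, which normally rules out the rate $n^{-1/2}$. With three derivatives, the best rate is $n^{-2/7}$ even when there are no covariates (Tsybakov, 1990).

Linear quantile regression prevents covariates from making this rate worse (Ota, Kato and Hara, 2019; Zhang, Kato and Ruppert, 2023). Finn and Horta (2024) base the method on the convolution-smoothed quantile regression of Fernandes, Guerre and Horta (2021). They state the rate $O_P((\log n/(nh))^{1/4})+o(h^{1/2})$, uniformly over bandwidths with $nh^3/\log n\to\infty$. They stress that this uniformity permits data-driven bandwidths, and they ask for a limit distribution.

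This paper asks when the same ingredients can deliver a normal limit at the parametric rate, with no dependence on the bandwidth. For the mode given all covariates this is impossible (Remark 1). In many applications, however, only some regressors $T$ are of interest, and the others, $W$, are controls. The relevant object is then

$$m(t)=\arg\max_y\ \mathbb E\,f(y\mid T=t,W).$$

Under unconfoundedness, $m(t)$ is the mode of the potential outcome at $t$. If $T$ is independent of $W$, as in an experiment, it is the ordinary mode regression of $Y$ on $T$.

Let $s$ be the smoothness of the conditional density, and $a$ that of the density of the linear index formed by the controls. Theorem 1 shows that the minimax rate for $m(t)$ is exactly $n^{-\gamma}$, where

$$\gamma=\min\Big\{\frac12,\ \frac{s+a-1}{M}\Big\},\qquad M=\max\Big\{2s,\ 2a,\ s+a+\frac12\Big\}.\tag{1}$$

For example, take $s=3$. One relevant control with a merely bounded density gives $n^{-1/3}$. Two relevant controls that are uniform on a rectangle give $n^{-1/2}$. Theorem 2 provides a functional central limit theorem and a bootstrap in the interior of the parametric region. The single bandwidth $h=n^{-1/3}\log n$ works throughout that interior.

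### 1.1 Literature Review

Four lines of work bear on these results.

**(1) Mode Regression.** Lee (1989, 1993) introduced mode regression and reached the parametric rate under symmetry. Without symmetry, the linear estimator of Kemp and Santos Silva (2012) and the nonparametric estimator of Chen et al. (2016) are slower. Among quantile-based methods, Zhang, Kato and Ruppert (2023) prove normality at rate $\sqrt{nh^3}$ when $nh^5/\log n\to\infty$.

**(2) Counterfactual Distributions.** Machado and Mata (2005) proposed integrating a fitted quantile process over the covariates. Chernozhukov, Fernández-Val and Melly (2013) give the limit theory for the resulting distribution function and its Hadamard differentiable functionals. The mode is not such a functional. Chang (2020) estimates modes of potential outcomes without a quantile model, at a nonparametric rate.

**(3) Densities at the Parametric Rate.** Densities of sums and of other functions of independent variables can be estimable at rate $n^{-1/2}$ (Frees, 1994; Schick and Wefelmeyer, 2004; Giné and Mason, 2007). So can response densities in regression models with independent errors (Escanciano and Jacho-Chávez, 2012). The closest work is Kato and Sasaki (2026), who obtain this rate for unconditional quantile partial effects under linear quantile regression. They observe that the quantile level attached to a given outcome varies with the covariates, so that averaging smooths the coefficient process. We rely on the same mechanism. To our knowledge, the results for modes, the boundary of the parametric region and the rates outside it are new.

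**(4) Bilinear Functionals.** In a location model, the derivative of the averaged density is bilinear in two unknown densities. For $s=a$, our threshold $s=5/4$ agrees with the threshold of Bickel and Ritov (1988) for a derivative of order $1/2$. Our lower bound uses mixtures with shared signs, as in Robins et al. (2009). The use of separate folds for separate nuisance functions follows Newey and Robins (2018). In a general quantile model, the functional is nonlinear in the coefficient curve. The main work is to show that this costs nothing in the rate.

### 1.2 Organization

Section 2 defines the target and the estimator. Section 3 contains the assumptions, theorems and proofs. Section 4 verifies the design assumption in examples, and Section 5 concludes. The Appendix records the standard inequalities that we use.

## 2 Averaged Convolution Mode Regression

### 2.1 Setup

We observe $n$ independent copies $O_i$ of $O=(X,Y)$, where

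$$X=(1,T,W)\in\mathcal X=\{1\}\times\mathcal T\times\mathcal W\subset\mathbb R^d$$

and $\mathcal T,\mathcal W$ are compact. The block $T$ may be absent. Fix $\alpha\in(0,1/2)$ and put $J=[\alpha,1-\alpha]$ and $J^+=[\alpha/2,1-\alpha/2]$. The conditional quantiles follow the model of Koenker and Bassett (1978):

$$Q(\tau\mid x)=x^\top\beta(\tau),\qquad \tau\in J^+,\ x\in\mathcal X.\tag{2}$$

Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density. Then $f(x^\top\beta(\tau)|x)=1/x^\top\beta'(\tau)$. The Hessian of the population quantile objective is $D(\tau)=\mathbb E[XX^\top/X^\top\beta'(\tau)]$.

Let $X(t)=(1,t,W)$, and fix a compact interval $I$ in which the mode is sought. The **adjusted density** and the **adjusted mode** are

$$f_t(y)=\mathbb E\,f(y\mid X(t)),\qquad m(t)=\arg\max_{y\in I}f_t(y).$$

The law of $X$ is unknown.

We write $\|\cdot\|_0$ for the supremum norm. For $r>0$, $\|\cdot\|_r$ is the Hölder norm that controls the derivatives of order less than $r$ and the $(r-\lceil r\rceil+1)$-Hölder seminorm of the highest of them. Thus $\|\cdot\|_1$ is the Lipschitz norm. On functions of $y$, primes denote derivatives in $y$.

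### 2.2 Estimation

Let $k$ be an even $C^\infty$ function supported in $[-1,1]$, with $\int k=1$. It has order $\kappa$ if its moments of orders $1,\dots,\kappa-1$ vanish. Put $k_h=k(\cdot/h)/h$, and let $k_h^{(j)}$ be the $j$th derivative of $k_h$. Let $\rho_\tau(u)=u(\tau-1\{u<0\})$.

Assume for simplicity that $3$ divides $n$. Split the sample into three equal folds, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. For a number $\sigma>0$ chosen below, set

$$\epsilon=\sqrt{\log n/n},\qquad g=\epsilon^{1/(\sigma+1)}.$$

The first fold gives the smoothed quantile regression and its Hessian:

$$b(\tau)=\arg\min_{v\in\mathbb R^d}\mathbb P_1(k_g*\rho_\tau)(Y-X^\top v),\qquad \widehat D(\tau)=\mathbb P_1XX^\top k_g(X^\top b(\tau)-Y).$$

The second fold gives the Newton correction $\mathbb P_2w_O$, where

$$w_O(\tau)=\widehat D(\tau)^{-1}X\big(\tau-1\{Y\le X^\top b(\tau)\}\big).$$

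The third fold averages the corrected conditional density over the controls:

$$H(y;x,O)=\int_J\Big[k_h\big(y-x^\top b(\tau)\big)-k_h'\big(y-x^\top b(\tau)\big)\,x^\top w_O(\tau)\Big]d\tau,$$

$$\widetilde f_{t,h}(y)=\frac9{n^2}\sum_{i\in\text{fold }3}\ \sum_{j\in\text{fold }2}H(y;X_i(t),O_j).$$

Let $\widehat f_{t,h}$ be the average of $\widetilde f_{t,h}$ over the three cyclic rotations of the folds. The **averaged convolution mode estimator** is

$$\widehat m_h(t)\in\arg\max_{y\in I}\widehat f_{t,h}(y).$$

If any step is undefined, the estimator is the midpoint of $I$. We consider two tunings.

- **(T1)** $\sigma=s$, $k$ has order $\kappa\ge s+a+1$, and $h=n^{-1/M}$.
- **(T2)** For $s,a>1$: $\sigma=1$ and $k\ge0$, so that $\kappa=2$.

Tuning (T2) does not use the values of $s$ and $a$. It requires only convex programs and a one-dimensional search.

## 3 Main Results

### 3.1 Assumptions

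Fix $s>0$ and $a\ge0$ with $s+a>2$, and a constant $L\ge2$.

- **B1:** $|x|\le L$ on $\mathcal X$, and the eigenvalues of $\mathbb E[XX^\top]$ are at least $1/L$.
- **B2:** Model (2) holds with $\|\beta\|_{s+1}\le L$ on $J^+$, and $x^\top\beta'(\tau)\ge1/L$ on $\mathcal X\times J^+$.
- **B3:** Let $t\in\mathcal T$, let $v$ lie within $1/L$ of $\beta(J)$, and let $\pi$ be smooth on $\mathbb R^d$. Then the signed measure $B\mapsto\mathbb E[\pi(X(t))1\{X(t)^\top v\in B\}]$ has a density on $\mathbb R$ whose $\|\cdot\|_a$ norm is at most $L\|\pi\|_{\lceil a\rceil}$.
- **B4:** $x^\top\beta(\alpha)+1/L\le y\le x^\top\beta(1-\alpha)-1/L$ for all $x\in\mathcal X$ and $y\in I$.
- **B5:** For each $t$, the point $m(t)$ is at least $1/L$ from the endpoints of $I$, and $f_t(m(t))-f_t(y)\ge(y-m(t))^2/L$ on $I$.

Let $\mathcal P(s,a)$ be the class of models satisfying B1–B5.

Assumption B2 gives the conditional density $s$ derivatives. The condition on $\beta$ in Finn and Horta (2024) corresponds to $s=2$. Assumption B3 gives the density of the index $a$ derivatives, also after smooth reweighting. For $a=0$ it asks only for a bounded density. Assumption B4 keeps the relevant quantile levels out of the tails, and B5 is the usual curvature condition, imposed only on the averaged density. We will see that $s+a>2$ gives this density two continuous derivatives.

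The constants $c,C>0$, and those implicit in $\lesssim$, depend only on $s,a,L,\alpha,d,I$ and $k$. The sample size is taken sufficiently large. We write $s'=\min(s,1)$ and $a'=\min(a,1)$. Under either tuning,

$$\sigma\le s,\qquad \min(\sigma,1)=s',\qquad \sigma+a>2,\qquad \kappa\ge\sigma+1.$$

### 3.2 Estimation of the Adjusted Density

The first lemma concerns the first fold. Put $\delta=\beta-b$ and $R=\mathbb E_Ow_O-\delta$, where $\mathbb E_O$ integrates over a fresh observation.

**Lemma 1.** Under B1 and B2, with probability at least $1-C/n$, the minimizer $b(\tau)$ is unique for every $\tau\in J$, and on $J$

$$\|\delta\|_r\lesssim g^{\sigma+1-r}\quad(0\le r\le\sigma+1),\qquad \|\widehat D^{-1}\|_\sigma\lesssim1,\qquad\|\widehat D-D\|_0\lesssim g^\sigma,$$

$$\|R\|_0\lesssim\epsilon g^\sigma,\qquad\|R\|_\sigma\lesssim\epsilon.$$

*Proof.* Let $K(z)=\int_{-\infty}^zk$, and define

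$$\Psi(v)=\mathbb E[XF(X^\top v|X)],\qquad\widehat\Psi(v)=\mathbb P_1XK\big((X^\top v-Y)/g\big).$$

The smoothed objective has gradient $\widehat\Psi(v)-\tau\mathbb P_1X$, and $\Psi(\beta(\tau))=\tau\mathbb EX$.

Work on balls of a small fixed radius centered at $\beta(\tau)$, $\tau\in J$. On these balls the eigenvalues of $\nabla\Psi$ are at least $c$, and both $\Psi$ and $\mathbb E\widehat\Psi$ have bounded $\|\cdot\|_{\sigma+1}$ norms. Taylor's formula gives $\|\mathbb E\widehat\Psi-\Psi\|_0\lesssim g^{\sigma+1}=\epsilon$. By Appendix A.2, with the stated probability, $|\mathbb P_1X-\mathbb EX|\lesssim\epsilon$ and $\|\widehat\Psi-\mathbb E\widehat\Psi\|_j\lesssim\epsilon g^{-j}$ for integers $j\le\sigma+2$. Interpolation yields

$$\|\widehat\Psi-\Psi\|_r\lesssim g^{\sigma+1-r},\qquad0\le r\le\sigma+1.\tag{3}$$

The smoothed objective is therefore strongly convex on each ball, with gradient $O(\epsilon)$ at the center. It has a unique minimizer in the ball, within $O(\epsilon)$ of the center, and its boundary values exceed its central value by at least $c$. It also differs everywhere by $O(g)$ from the convex unsmoothed objective. Hence this minimizer is the unique global one.

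The implicit function theorem gives $b'=\widehat D^{-1}\mathbb P_1X$, with $\widehat D=\nabla\widehat\Psi\circ b$. Repeated use of this identity and (3) bounds $\|b\|_{\sigma+1}$ and $\|\widehat D^{-1}\|_\sigma$. The bounds on $\delta$ follow by interpolation. Also $\|\widehat D-D\|_0\lesssim g^\sigma+\epsilon^{s'}\lesssim g^\sigma$.

Finally, $\mathbb E_Ow_O=\widehat D^{-1}(\Psi(\beta)-\Psi(b))$. Thus $R=S\delta$, where

$$S=\widehat D^{-1}\int_0^1\nabla\Psi(b+z\delta)\,dz-\mathrm{Id}.$$

We have $\|S\|_0\lesssim g^\sigma$ and $\|S\|_\sigma\lesssim1$. The product inequality gives $\|R\|_0\lesssim\epsilon g^\sigma$ and $\|R\|_\sigma\lesssim\epsilon+g^\sigma g=2\epsilon$. ∎

The next lemma shows that the smoothness of the coefficient curve and that of the index add up.

Call a curve $\theta:J\to\mathbb R^d$ **admissible** if $\|\theta\|_{\sigma+1}\le C$ and $\|\theta-\beta\|_1\le1/(4L^2)$. Then $x^\top\theta'\ge1/(2L)$ on $\mathcal X$. On the event of Lemma 1, all the curves $b+z\delta$ with $0\le z\le1$ are admissible.

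Let $I^+$ be the $1/(4L)$-neighborhood of $I$. By B4, for $y$ in a fixed neighborhood of $I^+$, the equation $x^\top\theta(u)=y$ has a unique solution $u=u(y,x)$, which stays away from the endpoints of $J$. For a bounded scalar function $w$ on $J$, define

$$\Phi_{\theta,w}(y|x)=\frac{w(u)}{x^\top\theta'(u)}.$$

For $y\in I^+$ and $\varphi$ supported near zero, a change of variables gives

$$(\varphi*\Phi_{\theta,w})(y|x)=\int_J\varphi\big(y-x^\top\theta(\tau)\big)w(\tau)\,d\tau.\tag{4}$$

Fix an integer $N>s+a+2$ and a smooth kernel $\chi$ of order $2N$, supported in $[-1,1]$. Let $\lambda$ run over $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$, where $\lambda_0$ is a small constant. Every continuous function $G$ decomposes as $G=\sum_\lambda G_\lambda$, where $G_{\lambda_0}=\chi_{\lambda_0}*G$ and $G_\lambda=(\chi_\lambda-\chi_{2\lambda})*G$ for $\lambda<\lambda_0$.

**Lemma 2.** Assume B1–B4 and $0<\sigma\le s$. Let $\theta$ be admissible, let $\pi$ be a monomial of degree at most two, and put

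$$G(y)=\mathbb E\big[\pi(X(t))\,\Phi_{\theta,w}(y|X(t))\big].$$

For each fixed integer $j\ge0$, the following bounds hold on $I^+$.

(i) If $w$ is continuous and $0\le r\le\sigma+1$, then
$$|G_\lambda^{(j)}|\lesssim\lambda^{a-j}\big(\lambda^\sigma\|w\|_0+\lambda^r\|w\|_r\big).$$

(ii) If $w(\tau)=w_1(\tau)1\{\tau\ge u_0\}$ with $\|w_1\|_\sigma\lesssim1$, then
$$|G_\lambda^{(j)}|\lesssim\lambda^{a-j}(\lambda^\sigma+\lambda).$$

*Proof.* The case $\lambda=\lambda_0$ is immediate. For $\lambda<\lambda_0$, put $\varphi=(\chi-\chi_2)^{(j)}$ and $\varphi_\lambda=\varphi(\cdot/\lambda)/\lambda$. By (4),

$$\lambda^jG_\lambda^{(j)}(y)=\int_J\mathbb E\big[\pi(X(t))\,\varphi_\lambda(y-X(t)^\top\theta(\tau))\big]w(\tau)\,d\tau.\tag{5}$$

We can write $\varphi=\Theta^{(N)}$, where $\Theta$ is supported in $[-2,2]$ and its moments of order less than $N$ vanish. For $\xi\in\{\varphi,\varphi',\Theta\}$ and smooth $\pi_1$, B3 and Taylor's formula give

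$$\big|\mathbb E[\pi_1(X(t))\,\xi_\lambda(y-X(t)^\top v)]\big|\lesssim\lambda^a\|\pi_1\|_{\lceil a\rceil}.\tag{6}$$

Only the values of $\pi_1$ on $\mathcal X$ enter the left side, so we may cut it off outside a fixed neighborhood of $\mathcal X$.

*(i)* Put $\bar w=\chi_\lambda*w$ and $\bar\theta=\chi_\lambda*\theta$. The integrand in (5) vanishes near the endpoints of $J$, so these functions are defined wherever they are needed.

By (6), replacing $w$ with $\bar w$ in (5) costs $O(\lambda^{a+r}\|w\|_r)$. Next, $\|\theta-\bar\theta\|_0\lesssim\lambda^{\sigma+1}$. The integral form of the mean value theorem and (6), with $\xi=\varphi'$, show that replacing $\theta$ with $\bar\theta$ costs $O(\lambda^{a+\sigma}\|w\|_0)$.

For $\lambda_0$ small, $x^\top\bar\theta'\ge c$ on a fixed neighborhood of $\mathcal X$, and

$$\varphi_\lambda(y-x^\top\bar\theta)=\Big(-\frac{\lambda}{x^\top\bar\theta'}\,\partial_\tau\Big)^N\Theta_\lambda(y-x^\top\bar\theta).$$

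Integrate by parts $N$ times in $\tau$. There are no boundary terms. The factor multiplying $\Theta_\lambda$ becomes a finite linear combination of terms

$$\lambda^N\pi(x)\,\bar w^{(j_0)}\,(x^\top\bar\theta')^{-N-l}\prod_{i=1}^lx^\top\bar\theta^{(j_i+1)},\qquad j_0+\dots+j_l=N.\tag{7}$$

Each term is smooth in $x$. Since $\|\bar\theta'\|_0\lesssim1$, interpolation bounds its $\|\cdot\|_{\lceil a\rceil}$ norm in $x$ by a constant times

$$\lambda^N\|\bar w\|_N^{j_0/N}\big(\|w\|_0\|\bar\theta'\|_N\big)^{1-j_0/N}\lesssim\lambda^r\|w\|_r+\lambda^\sigma\|w\|_0.$$

Here we used $\|\bar w\|_N\lesssim\lambda^{r-N}\|w\|_r$ and $\|\bar\theta'\|_N\lesssim\lambda^{\sigma-N}$. Applying (6) with $\xi=\Theta$ at each $\tau$ proves (i).

*(ii)* The function $G$ is continuous because $X(t)^\top\theta(u_0)$ has a density. Replace the indicator by a smooth step of width $\lambda$. By (6), this costs $O(\lambda^{a+1})$ in (5).

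Now repeat the proof of (i), mollifying $w_1$ and $\theta$ and taking $r=\sigma$. The terms (7) in which no derivative falls on the step are $O(\lambda^\sigma)$, as before. The remaining terms are $O(1)$ and vanish outside a $\tau$-interval of length $O(\lambda)$. They contribute $O(\lambda^{a+1})$. ∎

We combine Lemma 2 with the elementary bound

$$|k_h^{(j)}*G_\lambda|\lesssim\min\big\{\|G_\lambda^{(j)}\|_0,\ h^{-j}\|G_\lambda\|_0\big\}.\tag{8}$$

Taking $\theta=\beta$, $\sigma=s$ and $w=\pi=1$ gives $G=f_t$ and $|G_\lambda^{(j)}|\lesssim\lambda^{s+a-j}$. Hence $f_t''$ exists and is Hölder continuous, uniformly over the class. Moreover, on $I$, for small $h$ and $j\le2$,

$$|(k_h*f_t-f_t)^{(j)}|\lesssim\sum_\lambda\lambda^{s+a-j}\min\{1,(h/\lambda)^\kappa\}.\tag{9}$$

This controls the smoothing bias. The rest of the error is $e=\widetilde f_{t,h}-k_h*f_t$. Define

$$\nu(h)=\frac{h^{s'-1}+h^{a'-1}}{\sqrt n}+\frac1{nh^{3/2}}.$$

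**Lemma 3.** Assume B1–B4 and use either tuning. Condition on a first fold for which the conclusions of Lemma 1 hold. For $t\in\mathcal T$, $y\in I$ and $n^{-2/5}\le h\le c$,

$$\mathbb E\,e'(y)^2\lesssim\nu(h)^2.$$

With probability at least $1-C/n$, simultaneously for all such $t,y,h$,

$$|e(y)|+|e'(y)|+h|e''(y)|\lesssim\nu(h)\log n.$$

*Proof.* Expand $k_h(y-x^\top\beta)$ around $b$ to second order. By (4),

$$\mathbb E_OH(y;x,O)=(k_h*f)(y|x)-A(y|x),$$

where

$$A=k_h'*\Phi_{b,\,x^\top R}+\int_0^1(1-z)\,k_h''*\Phi_{b+z\delta,\,(x^\top\delta)^2}\,dz.$$

Let $H_1=-k_h'*\Phi_{b,\,x^\top w_O}$ be the part of $H$ that depends on $O$. Let $\Lambda(y;O)$ be its mean when $x$ is an independent copy of $X(t)$. Writing $P$ for population means, we have the exact decomposition

$$e=-PA+(\mathbb P_3-P)(k_h*f-A)+(\mathbb P_2-P)\Lambda+(\mathbb P_3-P)\otimes(\mathbb P_2-P)H_1.\tag{10}$$

We bound the first derivative of each term. In each case, the same argument gives the same bound for the term itself and $h^{-1}$ times that bound for its second derivative.

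*First term.* By Lemma 1, the products $\delta_i\delta_l$ satisfy $\|\delta_i\delta_l\|_0\lesssim\epsilon^2=\epsilon g^{\sigma+1}$ and $\|\delta_i\delta_l\|_{\sigma+1}\lesssim\epsilon$. Apply Lemma 2(i) to the coordinates of $R$ with $r\in\{0,\sigma\}$, and to these products with $r\in\{0,\sigma+1\}$. Together with (8), this gives

$$|PA'|\lesssim\epsilon\sum_\lambda\lambda^{a-2}\min(g,\lambda)^\sigma+\epsilon\sum_\lambda\lambda^{a-3}\min(g,\lambda)^{\sigma+1}+\frac{\epsilon^2}h\sum_\lambda\lambda^{a+\sigma-2}.$$

The second sum is at most the first. For $0<\eta<\min(\sigma,a+\sigma-2)$, the first is $O(g^\eta)$, because $\min(g,\lambda)^\sigma\le g^\eta\lambda^{\sigma-\eta}$. The third sum converges. Since $h\ge n^{-2/5}$,

$$|PA'|\lesssim\epsilon g^\eta+\epsilon^2/h\lesssim n^{-1/2-c}.\tag{11}$$

*Second term.* Fix $x$ and work on $[y-h,y+h]$. There, $\Phi_{b,\,x^\top R}$ differs from a constant by $O(\epsilon h^{s'})$.

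The function $\Phi_{b+z\delta,\,(x^\top\delta)^2}$ is a product of two factors. The factor $(x^\top\delta(u))^2$ has size $O(\epsilon^2)$ and $\|\cdot\|_{1+s'}$ norm $O(\epsilon)$. The other factor has bounded $\|\cdot\|_{s'}$ norm. So the product differs from an affine function by $O(\epsilon h^{1+s'}+\epsilon^2h^{s'})$.

Now $k_h'$ annihilates constants, $k_h''$ annihilates affine functions, and $\epsilon\le h$. Using also $\|f(\cdot|x)\|_{s'}\lesssim1$, we obtain

$$|A'(y|x)|\lesssim(\epsilon/h)\,h^{s'-1},\qquad|(k_h'*f)(y|x)|\lesssim h^{s'-1}.\tag{12}$$

*Third term.* The map $\tau\mapsto X^\top b(\tau)$ is increasing. The indicator in $w_O$ therefore equals $1\{\tau\ge u_O\}$ almost everywhere on $J$, for some $u_O\in J$.

If $a>1$, Lemma 2 gives $|\Lambda'|\lesssim\sum_\lambda\lambda^{a-2}(\lambda^\sigma+\lambda)\lesssim1$.

If $a\le1$, then $\sigma>1$, and one integration by parts gives

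$$H_1(y;x,O)=-\int_Jk_h(y-x^\top b(\tau))\ d\Big(\frac{x^\top w_O(\tau)}{x^\top b'(\tau)}\Big).$$

The integrating measure has a bounded density and at most one atom, of bounded mass. Both depend smoothly on $x$, and the location of the atom does not depend on $x$. By B3, $|\mathbb E[\pi(X(t))k_h'(y-X(t)^\top v)]|\lesssim h^{a-1}\|\pi\|_{\lceil a\rceil}$. In both cases,

$$|\Lambda'(y;O)|\lesssim h^{a'-1}.\tag{13}$$

*Fourth term.* The function $\Phi_{b,\,x^\top w_O}$ is bounded, and it is $s'$-Hölder on either side of $x^\top b(u_O)$. Hence

$$|H_1'(y;x,O)|\lesssim h^{s'-2}+h^{-2}1\{|y-x^\top b(u_O)|\le h\}.\tag{14}$$

For fixed $O$ and $x=X(t)$, the event in (14) has probability $O(h)$ by B3. So the $L^2$ norm of $H_1'$ is $O(h^{s'-2}+h^{-3/2})$. The summands of the doubly centered term in (10) are uncorrelated. The derivative of that term thus has $L^2$ norm

$$O\big(n^{-1}(h^{s'-2}+h^{-3/2})\big)=O(\nu(h)).$$

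Together with (11)–(13), this proves the moment bound.

For the uniform bound, apply Appendix A.2 to the two middle terms of (10). For the last term, apply it first to fold 3, including among the parameters the pair $(X,u_O)$ through which $H_1$ depends on $O$. This gives

$$\sup_O|(\mathbb P_3-P)H_1'|\lesssim\epsilon(h^{s'-2}+h^{-3/2}).\tag{15}$$

Then condition on fold 3 and apply it to fold 2:

$$|(\mathbb P_3-P)\otimes(\mathbb P_2-P)H_1'|\lesssim\epsilon^2(h^{s'-2}+h^{-3/2}).\tag{16}$$

The right side is $O(\nu(h)\log n)$. ∎

### 3.3 The Minimax Rate

**Theorem 1.** Let $s>0$, $a\ge0$ and $s+a>2$, and let $\gamma$ be given by (1).

(i) With tuning (T1),
$$\sup_{P\in\mathcal P(s,a)}\ \sup_{t\in\mathcal T}\ \mathbb E\,|\widehat m_h(t)-m(t)|^2\le Cn^{-2\gamma}.$$

(ii) Let $\mathcal T$ and $\mathcal W$ be products of copies of $[-1,1]$, with $\dim W\ge1$, and let $I$ have positive length. If $\alpha$ is small enough and then $L$ is large enough, then for every $t$,
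$$\inf_{\widetilde m}\ \sup_{P\in\mathcal P(s,a)}P\big(|\widetilde m-m(t)|\ge cn^{-\gamma}\big)\ge c,$$
where the infimum is over all estimators.

In particular, the minimax rate is $n^{-1/2}$ if and only if $s\ge1$, $a\ge1$ and $s+a\ge5/2$.

*Proof.* **Part 1 (upper bound).** Since $M>5/2$, the bandwidth $h=n^{-1/M}$ lies in the range of Lemma 3. By the definition of $M$,

$$n^{-1/2}\le h^{\max(s,a)},\qquad n^{-1}\le h^{s+a+1/2}.$$

Therefore $\nu(h)\lesssim n^{-1/2}+h^{s+a-1}\lesssim n^{-\gamma}$. The bias (9) is $O(h^{s+a-1})$ for $j\le1$ and $O(h^{s+a-2})$ for $j=2$.

Apply Lemmas 1 and 3 to the three rotations. With probability at least $1-C/n$, the function $\widehat f_{t,h}-f_t$ and its first two derivatives are uniformly bounded by

$$C\log n\,\big(n^{-1/2}h^{-1}+h^{s+a-2}\big)\lesssim n^{-c}.$$

On this event, B5 implies that $\widehat m_h(t)$ is interior to $I$ and within $O(n^{-c})$ of $m(t)$. It also gives $f_t'(m(t))=0$ and $f_t''(m(t))\le-2/L$. By the mean value theorem and the Hölder continuity of $f_t''$,

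$$\widehat m_h(t)-m(t)=-\frac{\widehat f_{t,h}'(m(t))}{f_t''(m(t))+O(n^{-c})}.\tag{17}$$

By Lemma 3 and (9), the numerator has second moment $O(n^{-2\gamma})$ on this event. The complementary event contributes $O(1/n)$ to the risk, because $I$ is bounded.

**Part 2 (lower bound: the models).** Translate $Y$ so that $I$ is centered at zero. Let $Z$ be the first coordinate of $W$, and let $Y=Z+E$. Take $Z$, $E$ and the remaining covariates independent, with the latter uniform. If $Z$ has density $p$ and $E$ has density $q$, then $f_t=p*q$. Apart from ancillary variables, the data are equivalent to independent samples from $p$ and $q$.

Let $p_0(z)\propto\exp(-1/(1-z^2))$ on $(-1,1)$, and let $q_0$ be the standard normal density. Then $p_0*q_0$ is even and log-concave, and

$$(p_0*q_0)''(0)=\int(z^2-1)q_0(z)p_0(z)\,dz<0.$$

So B5 holds, with a common constant, for all densities sufficiently close to $p_0*q_0$ in $C^2(I)$. Shifting $q_0$ by $n^{-1/2}$ shifts the mode by the same amount, at a total Kullback–Leibler divergence of $1/2$. This gives the lower bound $cn^{-1/2}$.

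It remains to prove the lower bound $ch^{s+a-1}$ with $h=n^{-1/M}$. Choose a nonzero smooth $\vartheta$ supported in $(0,1)$ whose moments of order less than $N$ vanish. Put $K_n=\lfloor1/(2h)\rfloor$. For signs $\omega_0,\dots,\omega_{K_n-1}$ and a small constant $\eta>0$, define

$$p_\omega(z)=p_0(z)+\eta h^a\sum_l\omega_l\,\vartheta(z/h-l),\qquad q_\omega(z)=q_0(z)+\eta h^s\sum_l\omega_l\,\vartheta'(-z/h-l).$$

These are densities with bounded $\|p_\omega\|_a$ and $\|q_\omega\|_s$. The pairs $(p_\omega,q_\omega)$, $(p_\omega,q_0)$ and $(p_0,q_\omega)$ therefore satisfy B1–B4 for small $\alpha$ and large $L$. For B3, see Section 4.1.

By the vanishing moments, $(p_\omega-p_0)*q_0$ and $p_0*(q_\omega-q_0)$ are $O(h^N)$ in $C^2$. The cross term $(p_\omega-p_0)*(q_\omega-q_0)$ is $O(h^{s+a-2})=o(1)$ in $C^2$. Hence B5 holds too. For every $\omega$, the derivative of the cross term at zero equals

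$$\eta^2h^{s+a}K_n\int(\vartheta')^2\asymp\eta^2h^{s+a-1}.$$

The mode is thus at least $c\eta^2h^{s+a-1}$ under $(p_\omega,q_\omega)$, and it is $O(h^N)$ under the other two pairs.

**Part 3 (lower bound: the mixtures).** Suppose that $s\ge a$. In the other case, exchange the roles of the two samples. Draw $\omega$ uniformly, and compare the mixture of the models $(p_\omega,q_0)$ with the mixture of the models $(p_\omega,q_\omega)$.

The $Z$-sample has the same law under both mixtures. Given this sample, the signs are independent, because the likelihood factors over disjoint cells. Let $\mu_l$ be the posterior mean of $\omega_l$. Fix the other signs, and let $P_\pm$ be the laws of the $Z$-sample when $\omega_l=\pm1$. Then

$$\mathbb E\mu_l^2=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\lesssim\min\{1,nh^{2a+1}\}.$$

Given the $Z$-sample, let $\Delta$ be the chi-square divergence of the law of the $E$-sample under the second mixture from $q_0^{\otimes n}$. Put

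$$v_l=\eta^2h^{2s}\int\frac{\vartheta'(-z/h-l)^2}{q_0(z)}\,dz\lesssim\eta^2h^{2s+1}.$$

For independent posterior draws $\omega$ and $\omega'$, Hoeffding's lemma gives

$$1+\Delta=\mathbb E_{\omega,\omega'}\Big(1+\sum_lv_l\omega_l\omega_l'\Big)^n\le\exp\Big(n\sum_lv_l\mu_l^2+\frac{n^2}2\sum_lv_l^2\Big).$$

The mean of the exponent is at most a constant times

$$\eta^2\min\{nh^{2s},\,n^2h^{2s+2a+1}\}+\eta^4n^2h^{4s+1}.$$

The minimum is at most one, since $M$ equals $2s$ or $s+a+1/2$. Also $n^2h^{4s+1}\le1$, since $2M\le4s+1$. So the exponent has mean $O(\eta^2)$.

The total variation distance between the mixtures is at most $\mathbb E\min(1,\sqrt\Delta)=O(\eta)$. For small $\eta$ it is below $1/2$, and every test has error probability at least $1/4$ under one of the mixtures. The separation of the modes in Part 2 now gives (ii).

Finally, $\gamma=1/2$ exactly when $2(s+a-1)\ge M$, which is the stated condition. ∎

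### 3.4 Limiting Distribution

Let $w_O^0(\tau)=D(\tau)^{-1}X(\tau-1\{Y\le X^\top\beta(\tau)\})$ be the usual influence function of quantile regression. With $\widetilde X$ an independent copy of $X$, define

$$\Gamma_t(y;O)=\mathbb E_{\widetilde X}\Big[f(y|\widetilde X(t))\ \widetilde X(t)^\top w_O^0\big(F(y|\widetilde X(t))\big)\Big],$$

$$\psi_t(O)=\frac{\Gamma_t''(m(t);O)-f'(m(t)|X(t))}{f_t''(m(t))}.$$

The proof below shows that these derivatives exist. The sample version of $\psi_t(O_i)$ is

$$\widehat\psi_{t,i}=-\frac{\mathbb P_2H'(y;X_i(t),O)+\mathbb P_3H'(y;X(t),O_i)}{\widehat f_{t,h}''(y)}\qquad\text{at }y=\widehat m_h(t).$$

The first summand uses the rotation in which $i$ belongs to fold 3. The second uses the rotation in which $i$ belongs to fold 2.

**Theorem 2.** Let $P\in\mathcal P(s,a)$ with $s>1$, $a>1$ and $s+a>5/2$, and use tuning (T2). Choose $r\in(3/2,2]$ with $r<s+a-1$, and suppose that

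$$n\underline h_n^3/\log^2n\to\infty,\qquad n\bar h_n^{2r}\to0.$$

Then

$$\sup_{t\in\mathcal T}\ \sup_{h\in[\underline h_n,\bar h_n]}\Big|\sqrt n\big(\widehat m_h(t)-m(t)\big)-\frac1{\sqrt n}\sum_{i=1}^n\psi_t(O_i)\Big|\xrightarrow{P}0.\tag{18}$$

For any bandwidth in this range, possibly data-driven, the following hold.

(i) $\sqrt n(\widehat m_h-m)$ converges weakly in $\ell^\infty(\mathcal T)$ to a continuous centered Gaussian process with covariance $\mathbb E[\psi_t\psi_{t'}]$. Its variance is bounded away from zero.

(ii) Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data. Given the data, $t\mapsto n^{-1/2}\sum_i\xi_i\widehat\psi_{t,i}$ converges weakly to the same process, in probability.

*Proof.* **Part 1 (continuity).** Coordinate by coordinate, $\Gamma_t(\cdot;O)$ is a sum of functions of the type treated in Lemma 2, with $\theta=\beta$ and $\sigma=1$. The second derivatives of its pieces are $O(\lambda^{a-1})$. Since $a>1$, $\Gamma_t''$ exists and is uniformly bounded. It has mean zero because $\mathbb E w_O^0=0$.

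Change the inputs of Lemma 2 by at most $\Delta$, keeping its hypotheses. Here $t$ and $y$ are measured in Euclidean norm, $\theta$ in supremum norm, and $w$ in $L^1(J)$. By (4), each $G_\lambda''(y)$ changes by $O(\lambda^{-4}\Delta)$. The sum therefore changes by at most

$$C\sum_\lambda\min\{\lambda^{a-1},\lambda^{-4}\Delta\}\lesssim\Delta^c.\tag{19}$$

Thus $\Gamma_t''(y;O)$ and $f_t''(y)$ are Hölder in $(t,y)$, uniformly in $O$. So is $f'(y|X(t))$, because $s>1$. Also $f_t$ is Lipschitz in $t$, so B5 gives $|m(t)-m(t')|^2\lesssim|t-t'|$.

It follows that $\{\psi_t\}$ is a bounded class of centered functions that are uniformly Hölder in a finite-dimensional parameter. Its bracketing numbers are polynomial. It is therefore Donsker, with a continuous Gaussian limit (van der Vaart and Wellner, 1996, Theorem 2.5.6).

To bound the variance, write $Y=Q(U|X)$ with $U$ uniform and independent of $X$. Let $e_1$ be the intercept direction. Choose a Lipschitz $\zeta:[0,1]\to\mathbb R^d$ that vanishes at $0$ and $1$ and satisfies $\mathbb E[XX^\top]\zeta=De_1$ on $J$. Put $S=-X^\top\zeta'(U)$. Then

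$$\mathbb E[S|X]=0,\qquad\mathbb E[w_O^0(\tau)S]=e_1\quad(\tau\in J).$$

Hence $\mathbb E[\Gamma_t(y;O)S]=f_t(y)$, and so $\mathbb E[\psi_tS]=1$. The Cauchy–Schwarz inequality gives $\mathbb E\psi_t^2\ge1/\mathbb ES^2\ge c$.

**Part 2 (linearization).** Work on the event of Lemma 1. We have $\Lambda'=-k_h*\widetilde\Gamma_t''$, where $\widetilde\Gamma_t$ is built from $(b,w_O)$ in the way that $\Gamma_t$ is built from $(\beta,w_O^0)$. The indicators in $w_O$ and $w_O^0$ differ on a set of levels of length $O(\epsilon)$. Also $\|b-\beta\|_0\lesssim\epsilon$ and $\|\widehat D-D\|_0\lesssim g$. By (19) and (12), uniformly in all arguments,

$$|\Lambda'+\Gamma_t''|\lesssim n^{-c},\qquad|k_h'*f-A'-f'|\lesssim h^{\min(s-1,1)}+\epsilon/h\lesssim n^{-c}.\tag{20}$$

Differentiate (10). By (20) and Appendix A.2, replacing its two middle terms with $(\mathbb P_3-P)f'$ and $-\mathbb P_2\Gamma_t''$ costs $O_P(\epsilon n^{-c})$. The first term is $O(n^{-1/2-c})$ by (11). The last is $O_P(\log n/(nh^{3/2}))$ by (16). Since $\min\{1,(h/\lambda)^2\}\le(h/\lambda)^r$, the bias (9) of the first derivative is $O(h^r)$. All these errors are uniformly $o_P(n^{-1/2})$.

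Each fold serves once as fold 2 and once as fold 3. Averaging the rotations gives, uniformly in $t,y,h$,

$$\widehat f_{t,h}'(y)=\frac1n\sum_{i=1}^n\big[f'(y|X_i(t))-\Gamma_t''(y;O_i)\big]+o_P(n^{-1/2}).$$

By Lemma 3 and (9), $\widehat f_{t,h}-f_t$ is uniformly $O_P(n^{-c})$ in $C^2(I)$. So (17) applies. Together with Part 1, this proves (18) and (i).

**Part 3 (bootstrap).** By (15), replacing $\mathbb P_3$ with $P$ in the numerator of $\widehat\psi_{t,i}$ costs $O_P(\epsilon h^{-3/2})$, uniformly in $i,t,y,h$.

The same holds for $\mathbb P_2$. Indeed, for fixed $x$, the event in (14) confines $u_O$ to an interval of length $O(h)$ in the interior of $J$. Given $X$, it thus confines $Y$ to an interval of length $O(h)$ on which the conditional density is bounded. The event has probability $O(h)$, and Appendix A.2 applies as before.

By (9), (11) and (20), the two population means equal $f'(y|X_i(t))$ and $f_t'(y)-\Gamma_t''(y;O_i)$, up to $O(n^{-c})$. Evaluate them at $y=\widehat m_h(t)$ and use Parts 1 and 2. Since $n\underline h_n^3/\log^2n\to\infty$,

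$$\max_i\ \sup_{t,h}|\widehat\psi_{t,i}-\psi_t(O_i)|=o_P\big((\log n)^{-1/2}\big).$$

The vector of these differences is a Hölder function, with constant at most $n^C$, of $t$, $h$, $y=\widehat m_h(t)$ and the denominator of $\widehat\psi_{t,i}$. These vectors therefore have an $n^{-1}$-net of size at most $n^C$ in the maximum norm. The Gaussian maximal inequality shows that their multiplier process is uniformly $o_P(1)$.

Claim (ii) now follows from the conditional multiplier central limit theorem. It states that, for a Donsker class of centered functions, the Gaussian multiplier process converges conditionally, in probability, to the limit of the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). ∎

**Remark 1.** A condition such as B3 is necessary. Without it, the model includes the case in which $Y$ is independent of $X$. The problem is then univariate mode estimation, whose minimax rate is $n^{-(s-1)/(2s+1)}$ for $s\ge2$ (Tsybakov, 1990). The same submodel rules out a parametric minimax rate for the mode given all covariates. Our theorems concern the adjusted mode and do not give the limit law of the fully conditional estimator of Finn and Horta (2024).

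**Remark 2.** The bandwidth $h=n^{-1/3}\log n$ satisfies the conditions of Theorem 2 for every pair $(s,a)$ that it covers. When $s+a>3$, the admissible range is $n^{-1/3}(\log n)^{2/3}\ll h\ll n^{-1/4}$. Such bandwidths are allowed by Finn and Horta (2024), but excluded by the condition $nh^5/\log n\to\infty$ of Zhang, Kato and Ruppert (2023). By (18), searching over this range requires no first-order adjustment of critical values.

**Remark 3.** The upper bounds use only that $X(t)$ is a known function of $X$, takes values in $\mathcal X$, and is Lipschitz in $t$. They therefore cover interactions and other changes of the covariates. The proofs are also unchanged if a known bounded weight $\varpi(X)\ge0$ is inserted in $f_t$, in B3 and in the average over fold 3. The weight $1\{T=t_0\}$ gives the conditional mode of $Y$ given a discrete regressor $T=t_0$, without independence between $T$ and $W$.

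## 4 Examples

We verify B3 for two common designs. Call a control *relevant* if its coefficient is bounded away from zero on $J$. The other covariates may be discrete and dependent.

### 4.1 One Smooth Control

Suppose that a relevant control $Z$ has conditional density $p$ given the other controls, with $\|p\|_a\le C$ on $\mathbb R$. Given those controls, the index is $v_0+v_ZZ$, and $|v_Z|\ge c$ when $L$ is large. The weighted density of the index is

$$\frac1{|v_Z|}\,(\pi p)\Big(\frac{y-v_0}{v_Z}\Big).$$

Its $\|\cdot\|_a$ norm is $O(\|\pi\|_{\lceil a\rceil})$. Averaging over the other controls proves B3.

### 4.2 Several Controls on a Box

The covariate density need not vanish at the boundary of its support. Suppose that $\ell$ relevant controls have, given the others, a density $p$ on a fixed box, with $\|p\|_{\ell-1}\le C$ on that box. Then B3 holds with $a=\ell-1$.

To see this, put $\mu=\pi p1_{\text{box}}$. The weighted law of the index is the image of $\mu$ under $z\mapsto v_0+\sum_jv_jz_j$. Its distributional derivative is the image of $\partial_j\mu/v_j$, for any $j$. Use each of the first $\ell-1$ coordinates once. The distribution $\partial_1\cdots\partial_{\ell-1}\mu$ is a finite sum of measures with bounded densities on the box and on faces parallel to the $z_\ell$-axis. Integrating along that axis shows that its image has a bounded density. The weighted density of the index thus has $\ell-1$ bounded weak derivatives, as required.

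Each additional relevant control adds one derivative. For $s=3$, and under the remaining assumptions, the theorems give the following guarantees.

| Relevant controls on a box | $a$ | Guarantee for $\widehat m_h$ |
|---|---|---|
| 1 | 0 | rate $n^{-1/3}$ |
| 2 | 1 | rate $n^{-1/2}$ |
| 3 or more | at least 2 | rate $n^{-1/2}$, Gaussian limit, valid bootstrap |

## 5 Concluding Remarks

In a linear quantile model, averaging over relevant controls smooths the conditional density, and the smoothness of the two sources adds up. We have found the exact minimax rate for the resulting mode, and the exact region in which that rate is parametric. In the interior of this region, convex smoothed quantile regression gives Gaussian inference for the whole mode function, with a limit that does not depend on the bandwidth.

We have not shown that the variance in Theorem 2 is semiparametrically efficient. Outside the parametric region, our tuning uses $s$ and $a$, and the cost of adapting to them is open. The finite-sample behavior of the estimator, particularly when the effects of the controls are weak, has not been studied here.

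## A Appendix

### A.1 Hölder Norms

We use the following standard facts on intervals and balls (Hörmander, 1976, Appendix A).

- *Interpolation.* If $r=(1-z)r_0+zr_1$ with $0\le z\le1$, then $\|u\|_r\lesssim\|u\|_{r_0}^{1-z}\|u\|_{r_1}^z$.
- *Products.* $\|uv\|_r\lesssim\|u\|_0\|v\|_r+\|u\|_r\|v\|_0$.
- *Composition and inversion.* If $\|v\|_{\max(r,1)}\le C$, then $\|u\circ v\|_r\lesssim\|u\|_r$. If $r\ge1$ and a scalar function satisfies $\|v\|_r\le C$ and $v'\ge c$, then its inverse has bounded $\|\cdot\|_r$ norm.
- *Mollification.* Let $\chi$ be a smooth compactly supported kernel of order at least $r$, and let $N\ge r$. Away from the boundary, $\|u-\chi_\lambda*u\|_0\lesssim\lambda^r\|u\|_r$ and $\|\chi_\lambda*u\|_N\lesssim\lambda^{r-N}\|u\|_r$.

### A.2 Uniform Deviations

Let $\{\varphi_z\}$ be indexed by a bounded subset of a Euclidean space of fixed dimension. Suppose that $z\mapsto\varphi_z$ is Hölder in supremum norm, with a fixed exponent and a constant at most $n^C$. Suppose also that $|\varphi_z|\le B$ and $P\varphi_z^2\le V^2$. Then, for any one fold $j$, with probability at least $1-1/n$,

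$$\sup_z|(\mathbb P_j-P)\varphi_z|\lesssim\epsilon V+\epsilon^2B+n^{-1}.$$

This follows from Bernstein's inequality and a union bound over an $n^{-1}$-net of polynomial size. When $B$ and $V$ involve powers of $h$, apply the same argument on each of the $O(\log n)$ dyadic ranges of $h$ and enlarge the constant.
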